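\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title{Variance Competitiveness for General Sampling Designs:\\
Characterizing the Universal Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
{\small
An unbiased nonnegative estimator is \emph{$c$-competitive} if, on every data vector, its second moment is at most $c$ times the least that any such estimator attains on that vector. Cohen and Kaplan showed that under coordinated sampling a constant $c$ suffices for all functions. Cohen named the best constant the \emph{universal ratio} and, for monotone sampling, placed it between $1.44$ and $3.375$.

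We determine the universal ratio, within absolute constant factors, for every sampling design on finitely many features, and for every design on countably many features in which each finite set can be sampled together. In the latter case it is given by the best constant in a Hardy-type inequality attached to the design. It is achieved, up to a constant, by subsampling to a random monotone scheme and applying the L$^*$ estimator.

The characterization yields a converse to the theory of monotone estimation. Such a design has a finite ratio only if it is within a finite distortion $\kappa$ of a monotone scheme. The ratio then lies between $\sqrt{\kappa}/50$ and $64\kappa$, and both exponents are optimal. For instances sampled with separate seeds, the ratio is finite exactly when the seeds are tail dependent. For independent sampling of $d$ entries at rate $p$, it is $(1+O(p))\,(1+(d-1)p)/(d\,p^{d-1})$.
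}
\end{abstract}

\section{Introduction}

A data vector $v=(v_i)_{i\in I}$ assigns a value to each \emph{feature} in a finite or countable set $I$. A \emph{sampling design} is the distribution $\mu$ of a random subset $S\subseteq I$. We observe the \emph{outcome} $(S,v_S)$, which consists of the sampled features and their values. An \emph{estimation problem} consists of an arbitrary domain $\V$ of data vectors and a function $f:\V\to[0,\infty)$. An estimator is a function of the outcome, and we call it \emph{valid} if it is nonnegative and has expectation $f(v)$ for every $v\in\V$.

The model covers weighted sampling with known seeds. Suppose that a key has a value in each of $d$ instances, and that instance $i$ is sampled with a seed $u_i\sim U(0,1]$, a smaller seed revealing more. For rational $t\in(0,1]$, let feature $(i,t)$ hold what instance $i$ would reveal on seed $t$. Apart from ties at the threshold, the sample is then
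\begin{equation}\label{seeds:eq}
S=\{(i,t)\mid u_i\le t\}\ .
\end{equation}
In \emph{coordinated} sampling \cite{BEJ} all seeds are equal, so the possible samples are nested. This is the setting of \emph{monotone estimation} \cite{CohenPODC}. In applications the estimates of many keys are added up, which is the reason to insist on unbiasedness.

Usually no valid estimator has the least variance on all data at once. Cohen and Kaplan \cite{CK13} therefore compared the second moment on each $v$ with $\opt(v)$, the infimum of the second moments of all valid estimators on $v$. This benchmark is a nonnegative version of the locally best unbiased estimator \cite{Barankin}. Because it is pointwise, it differs from the minimax criteria of survey sampling, for which see \cite{AL}. An estimator is \emph{$c$-competitive} if its second moment is at most $c\cdot\opt(v)$ for all $v$. Extending a definition of Cohen \cite{CohenTight}, we let the \emph{universal ratio} $\rho(\mu)$ be the infimum of all $c$ such that every problem with $\opt$ finite on $\V$ has a valid $c$-competitive estimator.

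For monotone sampling the universal ratio is a constant. The J estimator \cite{CK13} gives the bound $84$, the L$^*$ estimator \cite{CohenPODC} gives $4$, and \cite{CohenTight} gives the range $[1.44,3.375]$. These results rely on the nesting of the samples, which makes $\opt(v)$ the solution of a one-dimensional problem. For samples that are not nested, there are necessary conditions for the existence of estimators, and constructions for particular functions such as maxima and distances \cite{CK11,CohenKDD}. We know of no earlier study of the universal ratio outside the monotone case. Two questions arise.

\begin{quote}
$\bullet$ What is the universal ratio of a given design, and which estimator achieves it?

$\bullet$ Is coordination necessary for competitive estimation?
\end{quote}

We answer the first question up to absolute constants. Call a design \emph{complete} if $\Pr[F\subseteq S]>0$ for every finite $F\subseteq I$. Coordinated and independent sampling are both complete. For a function $h\ge0$ of the sample, define the \emph{deficit} of a set $T\subseteq I$ by
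\[
D_h(T)=\E\big[h(S)\,\one\{S\not\subseteq T\}\big]\ .
\]
Let $q_h(u)=\inf\{t\mid \Pr[D_h(S)\le t]\ge u\}$ be the quantile function of the deficit of a random sample. The \emph{Hardy constant} of the design is
\begin{equation}\label{Lambda:eq}
\Lambda(\mu)=\sup_{h\ge0,\ \E h^2=1}\ \bigg[(\E h)^2+\int_0^1\Big(\frac{q_h(u)}{u}\Big)^2du\bigg]\ \in[1,\infty]\ .
\end{equation}
Its definition involves no data domain and no function $f$. We prove that every complete design satisfies
\begin{equation}\label{main:eq}
\tfrac14\,\Lambda(\mu)\ \le\ \rho(\mu)\ \le\ 16\,\Lambda(\mu)\ .
\end{equation}
With a single seed, $q_h(u)=\int_0^u h$, and $\Lambda=4$ is the constant of Hardy's inequality. We do not improve the numerical bounds for that case.

The upper bound is proved in Section~\ref{upper:sec}. We randomly discard part of the sample so that what remains comes from a monotone scheme, and then apply L$^*$. The rule for discarding depends only on the design. The lower bound is proved in Section~\ref{lower:sec}, by hiding a certificate for a large value of $f$ among decoys that no partial sample can tell apart from it. Together the bounds show that, in the worst case, no method beats a reduction to monotone estimation by more than a factor of $64$.

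Section~\ref{coord:sec} answers the second question. We define the distortion $\kappa$ of a design from a monotone scheme and show that $\sqrt\kappa/50\le\rho\le64\kappa$ for complete designs. Neither exponent can be improved. For the design \eqref{seeds:eq}, with any joint law of the seeds, the ratio is finite if and only if $\Pr[\max_i u_i\le t]=\Omega(t)$. For independent sampling we also find the leading constant.

Section~\ref{incomplete:sec} removes the completeness assumption when $I$ is finite. One additional term appears in the formula. In particular, simple random sampling of $k$ out of $n\ge3$ features has universal ratio exactly $\binom nk$, which is the trivial upper bound.

\section{Preliminaries}\label{prelim:sec}

Designs are Borel measures on $2^I$, and estimators are Borel in $S$ for each $v$. We write $g(S,v)$ for the value of an estimator $g$ on the outcome $(S,v_S)$. We also write $\mu(T)=\Pr[S=T]$ and $\|h\|=(\E h(S)^2)^{1/2}$. An estimator may use auxiliary randomness whose law, given $S$, does not depend on the data. Averaging over this randomness preserves validity and does not increase second moments.

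For $F\subseteq I$, let $\mu_F$ be the law of $S\cap F$. A problem for $\mu_F$ is also a problem for $\mu$, with constant features outside $F$, and $S\setminus F$ is then auxiliary randomness. Hence
\begin{equation}\label{marginal:eq}
\rho(\mu_F)\le\rho(\mu)\ .
\end{equation}

For $h\ge0$, let $G_h(u)$ be the integral over $(0,u)$ of the non-increasing rearrangement of $h$. Thus $G_h(u)=\E h$ for $u\ge1$. For every event $A$,
\begin{equation}\label{hardy:eq}
\E[h\one_A]\le G_h(\Pr[A])\ ,\qquad\text{and}\qquad \int_0^\infty\Big(\frac{G_h(u)}{u}\Big)^2du\le4\|h\|^2\ .
\end{equation}
The second bound is Hardy's inequality \cite[Theorem 327]{HLP}.

\medskip\noindent{\bf The lower bound function.}
Fix a problem with $\opt$ finite on $\V$, and define
\[
\ell_v(T)=\sup_{g\text{ valid}}\E\big[g(S,v)\,\one\{S\subseteq T\}\big]\ .
\]
This function is nonnegative, is non-decreasing in $T$, and depends on $v$ only through $v_T$. It is Borel in $T$, since separability of $L^1(\mu)$ reduces the supremum to a countable one. If $g$ is valid and $h=g(\cdot,v)$, then $\E h=f(v)$, and so
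\begin{equation}\label{deficit:eq}
0\le f(v)-\ell_v(T)\le D_h(T)\qquad\text{for all }T\subseteq I\ .
\end{equation}
The function $\inf\{f(z)\mid z\in\V,\ z_T=v_T\}$ used in \cite{CK11,CK13} lies between $\ell_v(T)$ and $f(v)$. Whenever it is Borel, as it is for finite $I$, it can replace $\ell_v$ in Sections~\ref{upper:sec} and~\ref{coord:sec}.

\medskip\noindent{\bf The L$^*$ estimator on a random chain.}
Suppose that, jointly with $S$ and without looking at the data, we generate sets $T_0\subseteq T_1\subseteq\cdots$ and an integer $J\ge0$. We require that $T_J\subseteq S$, that $J$ is independent of the sequence $(T_k)$, and that $\pi_k=\Pr[J\ge k]$ is positive. Set
\begin{equation}\label{Lstar:eq}
X=\sum_{k=0}^J\frac{\Delta_k}{\pi_k}\ ,\qquad \Delta_0=\ell_v(T_0),\quad \Delta_k=\ell_v(T_k)-\ell_v(T_{k-1})\ .
\end{equation}
Then $X$ is nonnegative and can be evaluated from the outcome. Given the chain, it is the L$^*$ estimator of \cite{CohenPODC}. The same telescoping sum, and the following calculation, are familiar from Monte Carlo debiasing \cite{McLeish,RG}.

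\begin{lemma}\label{chain:lem}
If $\ell_v(T_k)$ converges almost surely to a constant $b$, then $\E X=b$ and
\[
\Var X=\sum_{k\ge0}\Big(\frac1{\pi_{k+1}}-\frac1{\pi_k}\Big)\,\E\big[(b-\ell_v(T_k))^2\big]\ .
\]
The same holds for a finite chain $T_0,\dots,T_d$ with $J\le d$ and $\ell_v(T_d)=b$, with the sum over $k<d$.
\end{lemma}
\begin{proof}
Given the chain, $X$ has mean $\sum_k\Delta_k=b$ and second moment $\sum_{i,j}\Delta_i\Delta_j/\pi_{\min(i,j)}$. Substitute $1/\pi_m=1+\sum_{k<m}(1/\pi_{k+1}-1/\pi_k)$ and use $\sum_{i>k}\Delta_i=b-\ell_v(T_k)$.
\end{proof}

\section{Upper bound on the universal ratio}\label{upper:sec}

\begin{theorem}\label{upper:thm}
Every design satisfies $\rho(\mu)\le16\Lambda(\mu)$.
\end{theorem}

Assume that $\Lambda=\Lambda(\mu)$ is finite. In \eqref{Lambda:eq}, each $h$ ranks the samples in its own way. The estimator does not know which $h$ it is competing with, so we first find one randomized ranking that serves all $h$.

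Let $w_j=\frac34\cdot4^{-j}$ for $j\ge0$. A \emph{grading} is a sequence of functions $r_j:2^I\to[0,1]$ with $\sum_jr_j=1$ and $\E r_j(S)=w_j$. For use in Section~\ref{incomplete:sec} we also require that $r_j$ vanishes outside $\{I\}$ whenever $4^{-j}\le\mu(I)$. These conditions are understood almost everywhere. Put
\[
B(r,h)=\sum_{j\ge0}16^j\,\E\big[r_j(S)\,D_h(S)^2\big]\ .
\]
The next proof combines separation with concavity in $h^2$, in the manner of Maurey's factorization theorems \cite{Maurey}.

\begin{lemma}\label{grading:lem}
There is a grading $r$ such that $(\E h)^2+B(r,h)\le\Lambda\|h\|^2$ for all nonnegative $h\in L^2(\mu)$.
\end{lemma}
\begin{proof}
Consider first a single $h$. Rank the samples by deficit, placing $S=I$ first and breaking other ties at random. This gives a uniform variable $U$ on $(0,1]$ such that, almost surely, $D_h(S)=q_h(U)$, and $S=I$ when $U\le\mu(I)$. The functions $r_j(S)=\Pr[4^{-j-1}<U\le4^{-j}\mid S]$ form a grading with $B(r,h)\le\E[q_h(U)^2/U^2]$. By \eqref{Lambda:eq}, this grading satisfies the inequality for $h$.

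The gradings form a convex set that is compact in the product of the weak topologies of $L^2(\mu)$. Indeed, given $\E r_j=w_j$, the condition $\sum_j r_j=1$ is equivalent to the closed conditions $\sum_{j\le n}r_j\le1$ for all $n$. As $D_h$ is bounded, the function
\[
\Gamma_n(r,h)=(\E h)^2+\sum_{j\le n}16^j\,\E[r_j(S)D_h(S)^2]-\Lambda\|h\|^2
\]
is continuous and affine in $r$. It is non-decreasing in $n$. By compactness it suffices to find, for any $n$ and any $h_1,\dots,h_k$, a grading with $\Gamma_n(r,h_i)\le0$ for all $i$.

Suppose there is none. The vectors $(\Gamma_n(r,h_i))_{i\le k}$ then form a compact convex set that misses the nonpositive orthant. So there are $\lambda_i\ge0$ with $\sum_i\lambda_i\Gamma_n(r,h_i)>0$ for all $r$. Let $h=(\sum_i\lambda_ih_i^2)^{1/2}$. Then $\|h\|^2=\sum_i\lambda_i\|h_i\|^2$, and convexity of the Euclidean norm gives
\[
\sum_i\lambda_i\big(\E[h_i\one_A]\big)^2\le\big(\E[h\one_A]\big)^2\qquad\text{for every event }A\ .
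\]
In particular $\sum_i\lambda_iD_{h_i}^2\le D_h^2$ pointwise, and $\sum_i\lambda_i(\E h_i)^2\le(\E h)^2$. Hence $\Gamma_n(r,h)>0$ for all $r$, which contradicts the first paragraph.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper:thm}]
Fix the grading of Lemma~\ref{grading:lem}, and let $\nu_j$ be the distribution with density $r_j/w_j$ with respect to $\mu$. Given the sample $S$, proceed as follows.
\begin{enumerate}
\item Draw $J$ with $\Pr[J=j\mid S]=r_j(S)$.
\item Set $Q_J=S$, and draw $Q_j\sim\nu_j$ independently for all $j\ne J$.
\item Let $T_k=\bigcap_{j\ge k}Q_j$ and return the estimate \eqref{Lstar:eq}.
\end{enumerate}
Conditioned on $J=j$, the sample $S$ has law $\nu_j$. So for every value of $J$ the sequence $(Q_j)$ has law $\bigotimes_j\nu_j$. Thus the chain is independent of $J$. Also $T_J\subseteq S$ and $\pi_k=4^{-k}$.

For $h\ge0$ in $L^2(\mu)$, let $a_j=(\E D_h(Q_j)^2)^{1/2}$, so that
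\begin{equation}\label{aj:eq}
B(r,h)=\tfrac34\sum_j4^ja_j^2\ .
\end{equation}
A set that is not contained in $T_k$ is not contained in some $Q_j$ with $j\ge k$. Hence $D_h(T_k)\le\sum_{j\ge k}D_h(Q_j)$. By Minkowski's inequality, and then Young's convolution inequality,
\begin{equation}\label{chainbound:eq}
3\sum_k4^k\,\E D_h(T_k)^2\le3\sum_k\Big(\sum_{j\ge k}2^{k-j}\cdot2^ja_j\Big)^2\le12\sum_j4^ja_j^2=16B(r,h)\ .
\end{equation}

Now fix $v$, and take $h=g(\cdot,v)$ for any valid $g$ with finite second moment on $v$. By \eqref{deficit:eq} and \eqref{chainbound:eq}, $\ell_v(T_k)\to f(v)$ almost surely. Lemma~\ref{chain:lem} then shows that $X$ is unbiased and that
\[
\E X^2\le(\E h)^2+16B(r,h)\le16\Lambda\|h\|^2\ .
\]
Taking the infimum over $g$ gives $\E X^2\le16\Lambda\,\opt(v)$.
\end{proof}

\section{Lower bound on the universal ratio}\label{lower:sec}

A small example shows what goes wrong when samples are not nested. For finite $I$, call $\mu(S)g(S,v)$ the \emph{mass} of the outcome $(S,v_S)$. Sample two bits independently with probability $p$, and let $f=v_1\vee v_2$, a function studied in \cite{CK11}. Outcomes consistent with $(0,0)$ have mass zero. The two outcomes that show just one bit, equal to $1$, both occur on $(1,1)$, so one of them has mass at most $1/2$. On $(1,0)$ or on $(0,1)$, the full sample therefore has mass at least $1/2$, and the second moment is at least $1/(4p^2)$. But $\opt(1,0)\le1/p$, as we see by estimating each term of $f=v_1+(1-v_1)v_2$ with inverse-probability weights. The same holds for $(0,1)$, so $\rho\ge1/(4p)$.

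The general bound creates such a conflict among all partial samples at once.

\begin{theorem}\label{lower:thm}
Every complete design satisfies $\rho(\mu)\ge\Lambda(\mu)/4$.
\end{theorem}

\begin{lemma}\label{hide:lem}
Let $I$ be finite, $\mu(I)>0$, and $c>\rho(\mu)$. For every $h\ge0$ there is a function $g\ge0$ of the sample such that $\E g=\E h$, $\|g\|^2\le c\|h\|^2$, and
\begin{equation}\label{hide:eq}
\E\big[g(S)\,\one\{D_h(S)<t\}\big]\ge t\qquad\text{for all }0\le t\le\E h\ .
\end{equation}
\end{lemma}
\begin{proof}
Let $n=|I|$ and $\phi(T)=\E[h(S)\one\{S\subseteq T\}]=\E h-D_h(T)$. For a large integer $m$, put
\[
\lambda_A=m^{3^{n-|A|}}\quad(A\subseteq I),\qquad N=\sum_{A\subseteq I}\lambda_A\ .
\]
The data vectors are all the $0/1$ matrices with rows indexed by $I$ and with $N$ columns. Feature $i$ holds row $i$. Let $A_j(v)\subseteq I$ be the support of column $j$, and define
\[
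f(v)=\max_{j\le N}\phi(A_j(v))\ .
\]
For each $j$, the estimator
\[
h(S)\,\one\{S\subseteq A_j(v)\}+\frac{\one\{S=I\}}{\mu(I)}\big(f(v)-\phi(A_j(v))\big)
\]
is valid, and it equals $h(S)$ when $A_j(v)=I$. So every $v$ with a full column has $f(v)=\E h$ and $\opt(v)\le\|h\|^2$.

Let $\hat f$ be a valid $c$-competitive estimator. On each sample $Q$ with $\mu(Q)>0$ it is at most $\E h/\mu(Q)$, a bound independent of $m$. Let $v$ be a random matrix with independent columns, each having support $A$ with probability $\lambda_A/N$. It has a full column with probability at least $1-e^{-m}$. Define
\[
g_m(Q)=\E_v\big[\hat f(Q,v)\mid v\text{ has a full column}\big]\ .
\]
Then $\E g_m=\E h$, and $\|g_m\|^2\le c\|h\|^2$ by Jensen's inequality. Let $g$ be a subsequential limit of $g_m$ on the support of $\mu$.

Fix $t$ and put $\theta=\E h-t$. Inequality \eqref{hide:eq} is equivalent to
\begin{equation}\label{theta:eq}
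\sum_{Q:\ \phi(Q)\le\theta}\mu(Q)g(Q)\le\theta\ .
\end{equation}
We may assume $\phi(\emptyset)\le\theta$, since otherwise the sum is empty. Obtain $z$ from $v$ by setting to zero each column whose support $A$ has $\phi(A)>\theta$. Then $f(z)\le\theta$. We claim that if $\phi(Q)\le\theta$, the total variation distance between the laws of $v_Q$ and $z_Q$ tends to zero as $m\to\infty$.

For $R\subseteq Q$, let $\alpha(R)$ and $\alpha'(R)$ be the probabilities that a given column of $v_Q$ and of $z_Q$, respectively, has support $R$. A column of $v$ with support $R$ is not erased, because $\phi(R)\le\theta$. So $\alpha'(R)\ge\lambda_R/N$. Erasing the columns with support $A$ affects the probability of $R$ only if $A\cap Q=R$ or $R=\emptyset$. In both cases $A\supsetneq R$, and hence $\lambda_A\le\lambda_R^{1/3}$. Thus $|\alpha(R)-\alpha'(R)|\le2^n\lambda_R^{1/3}/N$. Since $\lambda_R\ge m$,
\[
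\chi^2(\alpha\,\|\,\alpha')=\sum_{R\subseteq Q}\frac{(\alpha(R)-\alpha'(R))^2}{\alpha'(R)}\le\frac{8^nm^{-1/3}}N\ .
\]
For $N$ independent columns the divergence is $(1+\chi^2)^N-1\le\exp(8^nm^{-1/3})-1$. This tends to zero, which proves the claim.

As the estimates are bounded, and $\hat f$ is valid on $z$, we get
\[
\sum_{\phi(Q)\le\theta}\mu(Q)g_m(Q)=\sum_{\phi(Q)\le\theta}\mu(Q)\,\E_z\hat f(Q,z)+o(1)\le\E_zf(z)+o(1)\le\theta+o(1)\ .
\]
This gives \eqref{theta:eq}.
\end{proof}

Applying Cauchy--Schwarz to \eqref{hide:eq} gives a bound that is convenient for specific designs. For finite $I$ with $\mu(I)>0$,
\begin{equation}\label{weak:eq}
t^2\le\rho(\mu)\,\|h\|^2\,\Pr[D_h(S)<t]\qquad(0\le t\le\E h)\ .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{lower:thm}]
Let $I$ be finite, and take $g$ from Lemma~\ref{hide:lem}. We have $\Pr[D_h(S)<q_h(u)]\le u$. So \eqref{hide:eq} with $t=q_h(u)$ gives $q_h(u)\le G_g(u)$. By \eqref{hardy:eq},
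\[
(\E h)^2+\int_0^1\Big(\frac{q_h(u)}u\Big)^2du\le\int_0^\infty\Big(\frac{G_g(u)}u\Big)^2du\le4c\|h\|^2\ .
\]
Now let $c$ decrease to $\rho(\mu)$.

For infinite $I$, take finite sets $F_n$ increasing to $I$. Each $\mu_{F_n}$ is complete, so $\Lambda(\mu_{F_n})\le4\rho(\mu)$ by \eqref{marginal:eq}. Given $h$, let $h_n=\E[h\mid S\cap F_n]$. Then $\E h_n=\E h$ and $\|h_n\|\le\|h\|$. In the design $\mu_{F_n}$, the deficit of $Q\cap F_n$ with respect to $h_n$ is $\E[h(S)\one\{S\cap F_n\not\subseteq Q\}]$. This increases to $D_h(Q)$ for every $Q$. The quantile functions therefore increase to $q_h$, and monotone convergence completes the proof.
\end{proof}

\section{Coordination and the universal ratio}\label{coord:sec}

\subsection{Distortion from a monotone scheme}

The \emph{distortion} $\kappa(\mu)$ is the infimum of all $\kappa\ge1$ for which there are sets $Z_u\subseteq I$, non-increasing in $u\in(0,1]$, such that
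\begin{equation}\label{kappa:eq}
\Pr[S\not\subseteq Z_u]\le u\qquad\text{and}\qquad\Pr[S\supseteq Z_u]\ge u/\kappa\qquad\text{for all }u\ .
\end{equation}
The monotone design that reveals $Z_u$ on seed $u$ has distortion $1$. In general, \eqref{kappa:eq} places $S$ between two copies of one monotone scheme whose sampling rates differ by a factor $\kappa$.

\begin{theorem}\label{kappa:thm}
Every design satisfies $\rho(\mu)\le64\kappa(\mu)$. Every complete design satisfies $\rho(\mu)\ge\sqrt{\kappa(\mu)}/50$. Each bound is tight, up to a constant factor, on complete designs of arbitrarily large distortion.
\end{theorem}
\begin{proof}
Suppose \eqref{kappa:eq} holds and $u\le1/\kappa$. With probability at least $u$ we have $S\supseteq Z_{\kappa u}$, and then $D_h(S)\le D_h(Z_{\kappa u})\le G_h(\kappa u)$. So $q_h(u)\le G_h(\kappa u)$. This also holds for $u>1/\kappa$, where the right side is $\E h$. The expression in \eqref{Lambda:eq} is therefore at most $\int_0^\infty(G_h(\kappa u)/u)^2du\le4\kappa\|h\|^2$. Theorem~\ref{upper:thm} gives the first bound.

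For the second bound, assume $\Lambda<\infty$ and let $Q_j\sim\nu_j$ be as in Section~\ref{upper:sec}. We extract a deterministic set from $\nu_j$ by majority:
\[
R_j=\{i\in I\mid\Pr[i\in Q_j]\ge1/2\}\ .
\]
First take $h(T)=\Pr[T\not\subseteq Q_j]$. By Fubini's theorem, \eqref{aj:eq} and Lemma~\ref{grading:lem},
\[
\|h\|^2=\E D_h(Q_j)\le a_j\le\big(\tfrac43\Lambda4^{-j}\big)^{1/2}\|h\|\ .
\]
If $T\not\subseteq R_j$, then $h(T)>1/2$. Hence
\begin{equation}\label{out:eq}
\Pr[S\not\subseteq R_j]\le4\|h\|^2\le\tfrac{16}3\Lambda4^{-j}\ .
\end{equation}
Next take $h=r_j/w_j$, which has $\E h=1$ and $\|h\|^2\le1/w_j$. Now $D_h(T)=\Pr[Q_j\not\subseteq T]$, and this is at least $1/2$ unless $T\supseteq R_j$. With $\sigma=\Pr[S\supseteq R_j]$, we get $q_h(u)\ge1/2$ for $u>\sigma$. By \eqref{Lambda:eq}, $1+\frac14(1/\sigma-1)\le\Lambda/w_j$. Hence
\begin{equation}\label{in:eq}
\Pr[S\supseteq R_j]\ge\frac{w_j}{4\Lambda}=\frac{3}{16\Lambda}4^{-j}\ .
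\end{equation}
For $u\in(0,1]$, let $k$ be the least integer with $\frac{64}9\Lambda4^{-k}\le u$. Then $k\ge1$ and $4^{-k}>9u/(256\Lambda)$. The sets $Z_u=\bigcap_{j\ge k}R_j$ are non-increasing in $u$. Summing \eqref{out:eq} gives $\Pr[S\not\subseteq Z_u]\le u$, and \eqref{in:eq} gives $\Pr[S\supseteq Z_u]\ge27u/(4096\Lambda^2)$. By Theorem~\ref{lower:thm}, $\kappa\le152\Lambda^2\le(50\rho)^2$.

It remains to give the examples. Two features sampled independently with probability $p<1/2$ have $\rho\ge1/(4p)$, by the example in Section~\ref{lower:sec}. They have $\kappa\le2/p$, as we see by taking $Z_u=I$ for $u<2p$ and $Z_u=\emptyset$ otherwise. So the first bound is tight.

For the second, let $m\ge4$, $a=1/m$ and $|I|=m^2$. With probability $a^2$ let $S=I$. With probability $a$ let $S$ omit a uniformly random set of $m$ features. Otherwise let $S$ be a uniformly random singleton. A set $Z$ with $\Pr[S\not\subseteq Z]\le1/4$ contains at least half of $I$, so $\Pr[S\supseteq Z]\le a^2+a2^{-m}\le2a^2$. Thus $\kappa\ge1/(8a^2)$. On the other hand, a set $Q$ that omits $m$ features has $\Pr[S\not\subseteq Q]\le3a$. For $\|h\|=1$, Cauchy--Schwarz shows that $q_h$ is zero on $(0,a^2]$, at most $\sqrt{3a}$ on $(a^2,a]$, and at most $1$ elsewhere. So $\Lambda\le4/a$ and $\rho\le64/a=O(\sqrt\kappa)$.
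\end{proof}

\subsection{Dependent seeds}

Consider the design \eqref{seeds:eq}, where $u_1,\dots,u_d$ are uniform and have an arbitrary joint law. Completeness is not assumed. Put
\[
\delta(t)=\Pr[\max_iu_i\le t]\ ,\qquad\tau=\sup_{0<t\le1}t/\delta(t)\ \in[1,\infty]\ .
\]

\begin{theorem}\label{tail:thm}
We have $\tau/d\le\rho\le64\,d\,\tau$. In particular, $\rho$ is finite if and only if $\liminf_{t\to0}\delta(t)/t>0$.
\end{theorem}
\begin{proof}
The sets $Z_u=\{(i,t)\mid t\ge u/d\}$ satisfy \eqref{kappa:eq} with $\kappa=d\tau$. This gives the upper bound.

For the lower bound, fix a rational $t$ with $\delta(t)>0$, and restrict the design to the $d$ features $(i,t)$. Take $h=\one\{S\ne\emptyset\}$, so that $t\le\E h=\|h\|^2\le dt$. Every sample that misses a feature has deficit at least $t$. By \eqref{marginal:eq} and \eqref{weak:eq}, $t^2\le\rho\cdot dt\cdot\delta(t)$. Since $\delta$ is continuous and $\delta(1)=1$, the supremum of $t/\delta(t)$ over these $t$ is $\tau$.
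\end{proof}

The condition in the theorem is lower tail dependence of the seeds \cite{Nelsen}. It fails for $d\ge2$ independent seeds. If the seeds are shared with probability $\gamma$ and are otherwise independent, then $\tau=1/\gamma$.

\subsection{Independent sampling}

\begin{theorem}\label{indep:thm}
Let each of $d\ge2$ features be sampled independently with probability $p\in(0,1)$. Then
\[
\beta\le\rho\le1+\frac{1+p}{(1-p)^2}\,\beta\ ,\qquad\text{where}\quad\beta=\frac{1+(d-1)p}{d\,p^{d-1}}\ .
\]
Moreover, $\rho=(1+O(p))\beta$ uniformly in $d$ and $p$.
\end{theorem}
\begin{proof}
Let $\lambda=p+(d-1)p^2$, so that $\beta=\lambda/(dp^d)$. For $h=|S|$ we have $\E[h\one\{i\in S\}]=\lambda$ and $\|h\|^2=d\lambda$. Every sample other than $I$ has deficit at least $\lambda$. So \eqref{weak:eq} with $t=\lambda$ gives $\rho\ge\beta$.

For the upper bound, list the features of $S$ in random order, followed by the other features in random order. Let $T_k$ consist of the first $k$ features, and let $J=|S|$. The order is uniform and independent of $J$, and $\pi_k\ge p^k$. Use the estimator \eqref{Lstar:eq}.

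Let $h$ be as in \eqref{deficit:eq}, and put $x_i=\E[h\one\{i\in S\}]$. The Gram matrix of the indicators $\one\{i\in S\}$ has largest eigenvalue $\lambda$, so $\sum_ix_i^2\le\lambda\|h\|^2$. Since $D_h(T_k)\le\sum_{i\notin T_k}x_i$, Cauchy--Schwarz gives $\E D_h(T_k)^2\le(d-k)^2\lambda\|h\|^2/d$. By Lemma~\ref{chain:lem} and summation by parts,
\[
\Var X\le\frac{\lambda\|h\|^2}d\sum_{k=1}^d\frac{2(d-k)+1}{\pi_k}\le\beta\|h\|^2\sum_{m\ge0}(2m+1)p^m=\frac{1+p}{(1-p)^2}\,\beta\|h\|^2\ .
\]
Adding $f(v)^2\le\|h\|^2$ gives the upper bound.

For $p\le1/2$, the last assertion follows from $1/\beta\le dp^{d-1}\le2p$. For $p>1/2$, the estimator $f(v)\one\{S=I\}/p^d$ gives $\rho\le p^{-d}\le4\beta$.
\end{proof}

\section{The universal ratio of incomplete designs}\label{incomplete:sec}

Let $I$ be finite and let $\mu$ be arbitrary. Let $\cP$ be the set of samples of positive probability, and let $\cM$ be the set of its maximal members under inclusion. Let $M_*\in\cM$ have the least probability, and put $\mu_*=\mu(M_*)$. We define the \emph{core} $C$ of the design as follows. If $|\cM|\ge3$, it is the intersection of all members of $\cM$. If $|\cM|\le2$, it is a member of $\cM$ that minimizes $\Pr[S\not\subseteq C]$. In both cases $\mu_C$ is complete and $\mu_C(C)\ge\mu_*$. Put $\eta=\Pr[S\not\subseteq C]$.

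\begin{theorem}\label{general:thm}
Every design on a finite set satisfies
\[
\frac18\Big(\Lambda(\mu_C)+\frac\eta{\mu_*}\Big)\le\rho(\mu)\le26\Big(\Lambda(\mu_C)+\frac\eta{\mu_*}\Big)\ .
\]
If $|\cP|\ge3$ and all samples in $\cP$ have the same size, then $\rho(\mu)=1/\mu_*$.
\end{theorem}

\subsection{The upper bound}

We split $f$ into $b(v)=\ell_v(C)$, which depends only on $v_C$, and a remainder. We claim that
\begin{equation}\label{rest:eq}
f(v)-b(v)=\sum_{M\in\cM}y_M(v_M)\qquad\text{for some functions }y_M\ge0\ .
\end{equation}
Assign each $S\in\cP$ with $S\not\subseteq C$ to a maximal sample that contains it. For a valid $g$, let $y^g_M(v_M)$ be the total mass of the outcomes whose samples are assigned to $M$. Then $f-b=\inf_g\sum_My^g_M$. If $|\cM|\le2$, at most one $M$ is used, and \eqref{rest:eq} follows.

If $|\cM|\ge3$, every $M$ contains $C$, so we may treat each value of $v_C$ separately. With $v_C$ fixed, $\E[g(S,v)\one\{S\subseteq C\}]$ does not depend on $v$. One sequence of estimators therefore approaches the infimum for all these $v$. Since $y^g_M(v_M)\in[0,f(v)]$, the corresponding sequence $y^g$ has a cluster point in the product topology, and this point satisfies \eqref{rest:eq}.

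Let $Y=y_S(v_S)/\mu(S)$ for $S\in\cM$, and $Y=0$ otherwise. Let $X$ be the estimate \eqref{Lstar:eq} on the chain that Section~\ref{upper:sec} builds for the design $\mu_C$ from $S\cap C$. By the definition of a grading, $T_k=C$ almost surely once $4^{-k}\le\mu_*$. Hence $\E X=b(v)$, and $X+Y$ is valid.

Let $h$ be as in \eqref{deficit:eq}, and put $e=D_h(C)\le\sqrt\eta\,\|h\|$. Then $\E Y^2\le(f(v)-b(v))^2/\mu_*\le e^2/\mu_*$. Let $D'$ be the deficit in the design $\mu_C$ with respect to $\E[h\mid S\cap C]$. For $T\subseteq C$, \eqref{deficit:eq} gives
\[
0\le b(v)-\ell_v(T)\le D'(T)+e\,\one\{T\ne C\}\ .
\]
By Lemma~\ref{chain:lem}, \eqref{chainbound:eq} and Minkowski's inequality,
\[
\sqrt{\Var X}\le4\sqrt{\Lambda(\mu_C)}\,\|h\|+e\,\Big(3\sum_{k:\,4^k<1/\mu_*}4^k\Big)^{1/2}\le4\sqrt{\Lambda(\mu_C)}\,\|h\|+\frac{2e}{\sqrt{\mu_*}}\ .
\]
Therefore
\[
\Var(X+Y)\le\big(4\sqrt{\Lambda(\mu_C)}+3\sqrt{\eta/\mu_*}\big)^2\|h\|^2\le25\big(\Lambda(\mu_C)+\eta/\mu_*\big)\|h\|^2\ .
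\]
Adding $f(v)^2\le\|h\|^2$ proves the upper bound.

\subsection{The lower bound}

We have $\rho(\mu)\ge\Lambda(\mu_C)/4$ by \eqref{marginal:eq} and Theorem~\ref{lower:thm}. For the second term we construct problems whose domains are not product sets.

It is convenient to use \emph{labelled} problems. In these, a data vector gives a label to each nonempty $P\in\cP$, and a sample $S$ sees the labels of all $P\subseteq S$. A lower bound for a finite labelled problem is a lower bound on $\rho(\mu)$, by additive secret sharing \cite{ISN}. Identify the labels with the elements of a cyclic group. Write the label of $P$ as a sum of $|P|$ shares, store one share in each feature of $P$, and take all such encodings as the domain. A sample recovers the labels it should see, so $\opt$ does not increase. Under a uniformly random encoding, the law of $v_S$ depends only on those labels. Averaging a $c$-competitive estimator over encodings thus gives a $c$-competitive estimator for the labelled problem.

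Below, unspecified labels are blank. The domain always includes the all-blank vector, with $f=0$. Outcomes that show only blanks therefore have mass zero.

\begin{lemma}\label{two:lem}
If $|\cM|=2$, then $\rho(\mu)\ge\eta/(4\mu_*)$.
\end{lemma}
\begin{proof}
Let $\cM=\{M_1,M_2\}$ and $\cA_i=\{P\in\cP\mid P\not\subseteq M_{3-i}\}$. These two families are disjoint, and $\eta_i=\Pr[S\in\cA_i]\ge\eta$. We use five data vectors with $f=1$.
\begin{itemize}
\item The vector $z$ has label $2$ on $M_1$ and on $M_2$.
\item For $i=1,2$, the vector $z_i$ has label $1$ on $\cA_i$ and label $2$ on $M_{3-i}$.
\item For $i=1,2$, the vector $v^i$ has label $1$ on $\cA_i\setminus\{M_*\}$ and label $2+i$ on $M_*$.
\end{itemize}
Let $y_i$ be the mass of the outcome of $M_i$ on $z$, so that $y_1+y_2=1$. On $z_i$, the samples in $\cA_i$ have total mass $1-y_{3-i}=y_i$. On $v^i$, the sample $M_*$ therefore has mass at least $1-y_i$. For some $i$, the second moment on $v^i$ is thus at least $1/(4\mu_*)$.

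To bound $\opt(v^i)$, set $y_i=1$. Use the estimate $1/\eta_i$ on the outcomes of $\cA_i$ on $z_i$ and on $v^i$. Give mass $1$ to the outcome of $M_*$ on $v^{3-i}$, and mass zero to all remaining outcomes. This estimator is valid, so $\opt(v^i)\le1/\eta_i\le1/\eta$.
\end{proof}

With three maximal samples, unbiasedness can encode arbitrary linear constraints. This is similar to the universality of three-way transportation problems \cite{DO}.

\begin{lemma}\label{three:lem}
If $|\cM|\ge3$, then $\rho(\mu)\ge\eta/\mu_*$.
\end{lemma}
\begin{proof}
A label is now a pair of a \emph{mark} and a \emph{tag}, either of which may be blank. Only maximal samples carry tags, so a sample sees no tag other than its own.

\smallskip\noindent\emph{Linear constraints.}
A \emph{variable} is the mass of an outcome that shows a tag and no marks. Its \emph{color} is the maximal sample that carries the tag. A data vector without marks forces a sum of variables of distinct colors to equal a constant of our choice.

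We impose $x=x'$ by the equations $x+y=L=x'+y$, where $L$ is a large constant and $y$ is a new variable whose color differs from those of $x$ and $x'$. This lets us copy a variable to any color. After copying, we impose $x+x'=x''$ by $x+x'+y=L=x''+y$. Using slack variables, we can thus impose any finite system of linear inequalities with integer coefficients. For large $L$, any given finite collection of nonnegative solutions extends to the auxiliary variables.

\smallskip\noindent\emph{The problem.}
Let $n=|I|$ and let $N$ be large. Introduce variables $t_1,\dots,t_N$ and impose $\sum_jt_j\le1$. For $C\subseteq T\subseteq I$, the \emph{pattern} $(j,T)$ puts mark $j$ on each $P\in\cP$ with $P\subseteq T$ and $P\not\subseteq C$. For each $j$, add a vector $v^j$ with pattern $(j,I)$, a new tag on $M_*$, and $f(v^j)=1$.

For each $j$ and each $T_0$ with $C\subsetneq T_0\subseteq I$, add the following vectors. Choose $M_1,\dots,M_r\in\cM$ such that the sets $T_i=T_{i-1}\cap M_i$ decrease strictly to $T_r=C$. Then $r\le n$ and the $M_i$ are distinct. Choose a new tag for each $M_i$. For $0\le i<r$, the vector $z_i$ has pattern $(j,T_i)$, the tag of $M_{i+1}$, and, if $i\ge1$, the tag of $M_i$. Let $f(z_0)=n$, and $f(z_i)=2n$ for $i\ge1$.

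Let $y_i$ be the mass of the outcome of $M_i$ on $z_{i-1}$. For $i<r$, the same outcome occurs on $z_i$. Let $o_i$ be the total mass of the untagged outcomes on $z_i$. With $y_0=n$, unbiasedness on these vectors says that
\begin{equation}\label{tower:eq}
y_i+y_{i+1}+o_i=2n\qquad(0\le i<r)\ .
\end{equation}
The mass $y_r$ is a variable, since $T_r=C$. We impose $|y_r-n|\le nt_j$.

\smallskip\noindent\emph{The optimum is small.}
Let $(t_1,\dots,t_N)$ be a standard basis vector. Give an untagged outcome of $S$ mass $t_j\mu(S)/\eta$ if $S$ itself has mark $j$, and mass zero if $S$ has no mark. Give the tagged outcome of $v^j$ mass $1-t_j+t_j\mu_*/\eta$. As $M_*\not\subseteq C$, this is unbiased on $v^j$. We have $0\le o_i\le t_j$, so \eqref{tower:eq} determines masses $y_i$ with $|y_i-n|\le it_j$. These are nonnegative and satisfy the imposed inequalities. We thus obtain a valid estimator. When $t_j=1$, it equals $\one\{S\not\subseteq C\}/\eta$ on $v^j$. Hence $\opt(v^j)\le1/\eta$ for every $j$.

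\smallskip\noindent\emph{Every estimator is poor on some $v^j$.}
Given a valid estimator, pick $j$ with $t_j\le1/N$. Let $W(T)$ be the total mass of the outcomes produced by the pattern $(j,T)$ with no tags. An outcome that occurs on no vector of the domain counts as zero. Then $W(C)=0$ and $o_i\le W(T_i)$. The untagged outcome of $M_1$ is the same under the patterns $(j,T_0)$ and $(j,T_1)$. Using \eqref{tower:eq}, we get
\[
W(T_0)\le o_0+W(T_1)=(n-y_1)+W(T_1)\le nt_j+\sum_{i=1}^{r-1}W(T_i)+W(T_1)\ .
\]
By induction on $|T_0|$, we have $W(I)\le K/N$, where $K$ depends only on $n$. The tagged outcome of $v^j$ therefore has mass at least $1-K/N$, and the second moment on $v^j$ is at least $(1-K/N)^2/\mu_*$. Now let $N\to\infty$.
\end{proof}

If $|\cM|=1$ then $\eta=0$. So in all cases $\rho(\mu)\ge\frac14\max\{\Lambda(\mu_C),\eta/\mu_*\}$, which gives the lower bound of Theorem~\ref{general:thm}.

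Finally, suppose that $|\cP|\ge3$ and all samples have the same size. Then $\cP=\cM$ and $\eta=1$, so Lemma~\ref{three:lem} gives $\rho(\mu)\ge1/\mu_*$. Every valid estimator is at most $f(v)/\mu_*$ almost surely, so its second moment is at most $f(v)^2/\mu_*\le\opt(v)/\mu_*$. This completes the proof of Theorem~\ref{general:thm}.

\end{document}
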